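# A SHORT PROOF OF MEAN-SQUARE CONVERGENCE FOR CENSORED DISTRIBUTED RLS UNDER CONDITIONAL EXCITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-adaptive censoring lets the nodes of a network skip uninformative observations while running distributed recursive least-squares (D-RLS). Wang, Yu, Ling, Berberidis and Giannakis stated that, for a small step size, their two censoring strategies have mean-square deviation $O(\ln(t)/t)$. We give one short, elementary argument that covers both strategies and yields the stronger rate $O(1/t)$. As in the original statement, the noise is Gaussian, the regressors are bounded, the forgetting factor is one, and the step size is small. We replace the original ergodicity hypothesis by a quantitative one, conditional excitation, which holds for temporally independent regressors and for those of the original experiments. Some such change is necessary: an example shows that the stated rate fails under mean ergodicity alone.

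***Index Terms*—** Distributed recursive least-squares (D-RLS), data-adaptive censoring, mean-square deviation

## 1. INTRODUCTION

Networks that fit a linear model to streaming data spend much of their effort on observations that they can already predict. The algorithms CD-RLS-1 and CD-RLS-2 of Wang et al. [1] save this effort by dropping every datum whose innovation is small. Theorem 1 of [1] asserts that their mean-square deviation (MSD) still decays as $O(\ln(t)/t)$.

The obstacle to a proof is feedback. The estimation error decides which data are kept, and the kept data determine the gain that corrects the error. This paper shows that two elementary properties of the censoring rule, both valid whatever the current error is, are enough to handle this feedback.

### 1.1. Related Works

D-RLS without censoring is analyzed in [3]. Censored RLS at a single node is introduced in [4], whose Proposition 3 gives an $O(1/t)$ bound for i.i.d. regressors.

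The closest work is [2], the longer version to which [1] defers its proof, and the only earlier proof that we know of. Its Theorem 1 bounds the squared mean of the error norm, a weaker metric than the MSD, by $O(\ln(t)/t)$. It also assumes that the information matrices grow linearly. It provides explicit constants and, for CD-RLS-1, an explicit step-size range; these are not claimed in [1], and we do not reproduce them. This comparison rests on the main text of [2], as we did not have its appendix at hand.

Several of our tools are borrowed. The information-weighted squared error is the classical Lyapunov function of least-squares [5], and to our recollection it also underlies the proof in [2]. Conditional excitation, and the idea of following the trace of the gain over windows, come from Guo [6]. Treating an ill-conditioned information matrix as a rare event is a known device; see, e.g., [7, 8].

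### 1.2. Our Contributions and Paper Organization

Our proof consists of two short lemmas and a scalar recursion. Three choices keep it simple.

- The network enters through a single norm inequality, so one argument serves both strategies.
- The correlation between noise and censoring is never computed. By symmetry it has the favorable sign.
- Linear growth of the information matrices is derived from Markov's inequality for one scalar process. No ergodic theorem, limiting Hessian or matrix concentration inequality is needed.

Section 2 recalls the algorithms. Section 3 states the theorem (Section 3.1) and proves it (Sections 3.2–3.4). Section 4, which the proof does not use, relates our excitation hypothesis to the assumption of [1].

**Notation.** Vectors and matrices are in boldface. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $Q(\tau)$ is the probability that a standard Gaussian variable exceeds $\tau$. We initialize at time $0$, whereas [1] initializes at time $-1$.

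## 2. MODEL AND ALGORITHMS

This section fixes the model and writes both strategies as one error recursion.

### 2.1. Problem Statement

An undirected network has $J$ nodes, neighbor sets $\mathcal N_j$ and Laplacian $\mathbf L$. At time $t=1,2,\ldots$, node $j$ observes a regressor $\mathbf h_j(t)\in\mathbb R^p$ and the scalar $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$, where the noise has variance $\sigma_j^2>0$. Its estimate of $\mathbf s_0$ is $\mathbf s_j(t)$, with $\mathbf s_j(0)$ deterministic. Define
$$\mathbf e_j(t)=\mathbf s_j(t)-\mathbf s_0,\qquad u_j(t)=\mathbf h_j^T(t)\mathbf e_j(t-1).$$
The innovation $x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)$ equals $\epsilon_j(t)-u_j(t)$. For a threshold $\tau\ge0$, the indicator that the datum is kept is
$$c_j(t)=1\{|\epsilon_j(t)-u_j(t)|>\tau\sigma_j\}.$$

### 2.2. Censored D-RLS Revisited

As in Theorem 1 of [1], the forgetting factor is one and $\mathbf\Phi_j^{-1}(0)=\delta\mathbf I$ with $\delta>0$. By the matrix inversion lemma, the updates are
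$$\mathbf\Phi_j(t)=\mathbf\Phi_j(t-1)+c_j(t)\mathbf h_j(t)\mathbf h_j^T(t),\tag{1}$$
$$\mathbf e_j(t)=\mathbf e_j(t-1)+\mathbf\Phi_j^{-1}(t)\big\{c_j(t)\mathbf h_j(t)[\epsilon_j(t)-u_j(t)]+\mathbf d_j(t)\big\}.\tag{2}$$
Here $\mathbf d_j(t)=-\frac\rho2\boldsymbol\delta_j(t-1)$ for CD-RLS-1 and $\mathbf d_j(t)=-\frac\rho2c_j(t)\boldsymbol\delta_j(t-1)$ for CD-RLS-2, where $\rho>0$ is the step size and
$$\boldsymbol\delta_j(t)=\sum_{j'\in\mathcal N_j}[\mathbf s_j(t)-\mathbf s_{j'}(t)].$$
This is the telescoped form of the multiplier recursion [1, (7)], initialized so as to agree with D-RLS; see also [2, (18)]. We read CD-RLS-2 as forming this multiplier from the most recently received estimates. These are current, because a silent node does not change its estimate.

Dropping the index $j$ denotes stacking over the nodes. Let $\mathbf\Phi(t)$ be block diagonal with blocks $\mathbf\Phi_j(t)$, and let $\mathbf P(t)=\mathbf\Phi^{-1}(t)$. By (1), $\mathbf P(t)\preceq\mathbf P(t-1)\preceq\delta\mathbf I$. Since $\boldsymbol\delta(t)=(\mathbf L\otimes\mathbf I_p)\mathbf e(t)$, both strategies satisfy
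$$\|\mathbf d(t)\|\le\eta\|\mathbf e(t-1)\|,\qquad \eta:=\rho\|\mathbf L\|/2.\tag{3}$$
Nothing else about the network will be used.

## 3. THEORETICAL ANALYSIS

This section states the convergence theorem and proves it in full.

### 3.1. Convergence Theorem

Let $\mathcal F_t$ be generated by all regressors and noises up to time $t$.

**Assumption 1.** *The noises $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$ are mutually independent and independent of the regressor process, and $\|\mathbf h_j(t)\|\le H$. There are an integer $m\ge1$ and a constant $\mu>0$ such that, for all $j$ and $t\ge0$,*
$$\sum_{r=t+1}^{t+m}E[\mathbf h_j(r)\mathbf h_j^T(r)\mid\mathcal F_t]\succeq\mu\mathbf I.\tag{4}$$

Condition (4) is conditional excitation. It takes the place of the covariance, ergodicity and noise–censoring clauses of [1, Assumption 1]; see Section 4.

**Theorem 1.** *Under Assumption 1, there are $\eta_0,M>0$, depending only on $J,p,\delta,\tau,H,m,\mu$ and $\max_j\sigma_j$, with the following property. If $\rho\|\mathbf L\|\le2\eta_0$, then CD-RLS-1 and CD-RLS-2, as given by (1)–(2), satisfy for all $t\ge0$*
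$$\sum_{j=1}^JE\|\mathbf s_j(t)-\mathbf s_0\|^2\le\frac{M}{t+1}\Big(1+\sum_{j=1}^J\|\mathbf s_j(0)-\mathbf s_0\|^2\Big).\tag{5}$$

In particular, the bound [1, (12)] holds with $M_1=M_2=M$ and $t_0=3$, and its logarithm is unnecessary.

Below, $C,C_1,C_2,C_3$ are positive constants that depend only on the parameters listed in the theorem. They never depend on $t$, $\eta$ or $\mathbf e(0)$, and $C$ may change from line to line. We assume $\eta\delta\le1/2$ and put
$$V(t)=\mathbf e^T(t)\mathbf\Phi(t)\mathbf e(t),\qquad v(t)=E[V(t)],\qquad \theta=\frac{1+\eta\delta}{1-\eta\delta}\le3.$$
Then
$$\|\mathbf e(t)\|^2\le\|\mathbf P(t)\|V(t)\le\delta V(t).\tag{6}$$
The plan is to show that $v(t)$ stays bounded and that $\|\mathbf P(t)\|=O(1/t)$ outside a rare event.

### 3.2. One Step of the Recursion

Write $E_t$ for expectation given $\mathcal F_{t-1}$ and the regressors at time $t$. Under $E_t$, the number $u_j(t)$ is fixed and $\epsilon_j(t)$ is still $\mathcal N(0,\sigma_j^2)$. The two properties of censoring that we need are
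$$E_t[c_j(t)]\ge q:=Q(\tau),\qquad u_j(t)\,E_t[c_j(t)\epsilon_j(t)]\le0.\tag{7}$$
To check them, assume by symmetry that $u=u_j(t)\ge0$. Every noise value below $-\tau\sigma_j$ is kept, which gives the first. If a noise value $y>0$ is kept, then so is $-y$, because $|-y-u|\ge|y-u|$. The noise density is even, so the second follows.

**Lemma 1.** *With $\alpha=q/(1+\delta H^2)$, for all $t\ge1$,*
$$\big(E[V(t)^2]\big)^{1/2}\le\theta^t\,(V(0)+Ct),\tag{8}$$
$$v(t)\le v(t-1)-\alpha E\|\mathbf u(t)\|^2+CE\|\mathbf P(t-1)\|+\eta E\big[\|\mathbf e(t-1)\|^2+\|\mathbf e(t)\|^2\big].\tag{9}$$

*Proof.* We omit the argument $t$ from $c_j,\mathbf h_j,\epsilon_j,u_j$. Let $\hat{\mathbf e}=\mathbf e(t)-\mathbf P(t)\mathbf d(t)$ be the update without its network term. Set $a_j=\mathbf h_j^T\mathbf\Phi_j^{-1}(t-1)\mathbf h_j$ and $g_j=a_j/(1+a_j)$.

If $c_j=1$, then $\mathbf h_j^T\mathbf\Phi_j^{-1}(t)\mathbf h_j=g_j$. Expanding with (1)–(2), node $j$ then contributes
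$$u_j^2+2u_j(\epsilon_j-u_j)+g_j(\epsilon_j-u_j)^2=\epsilon_j^2-(1-g_j)(\epsilon_j-u_j)^2$$
to $\hat{\mathbf e}^T\mathbf\Phi(t)\hat{\mathbf e}-V(t-1)$. If $c_j=0$, it contributes nothing. Also, $\hat{\mathbf e}^T\mathbf\Phi(t)\hat{\mathbf e}\ge V(t)-2\mathbf e^T(t)\mathbf d(t)$. Hence (3) gives
$$V(t)\le V(t-1)+\sum_jc_j\big[\epsilon_j^2-(1-g_j)(\epsilon_j-u_j)^2\big]+\eta\big[\|\mathbf e(t-1)\|^2+\|\mathbf e(t)\|^2\big].\tag{10}$$

The sum in (10) is at most $\|\boldsymbol\epsilon(t)\|^2$. With (6), this yields $V(t)\le\theta\,[V(t-1)+\|\boldsymbol\epsilon(t)\|^2]$. Iterating and applying Minkowski's inequality proves (8). In particular, all expectations below are finite.

The $j$th summand in (10) also equals $c_j[g_j\epsilon_j^2+(1-g_j)(2u_j\epsilon_j-u_j^2)]$. Since $g_j$ is fixed under $E_t$, (7) bounds its conditional mean by $g_j\sigma_j^2-q(1-g_j)u_j^2$. Now $g_j\le H^2\|\mathbf P(t-1)\|$ and $1-g_j\ge1/(1+\delta H^2)$, which proves (9). ∎

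### 3.3. Decay of the Gain

**Lemma 2.** *There is $\kappa>0$, depending only on the parameters listed in Theorem 1, such that for all $t\ge0$ the event $B_t=\{\|\mathbf P(t)\|>\delta/(\kappa(t+1))\}$ has probability at most $C\exp(-\kappa t)$. Consequently, $E\|\mathbf P(t)\|\le C/(t+1)$.*

*Proof.* We follow the scalar $n(t)=\delta/\mathrm{tr}\,\mathbf P(t)$. Fix $t$, and write $\mathbf P=\mathbf P(t)$, $\mathbf S=\mathbf\Phi(t+m)-\mathbf\Phi(t)$ and $K=1+\delta mH^2$. By (1), (4) and (7),
$$\mathbf 0\preceq\mathbf S\preceq mH^2\mathbf I,\qquad E[\mathbf S\mid\mathcal F_t]\succeq q\mu\mathbf I.$$
The matrix $\mathbf A=\mathbf P^{1/2}\mathbf S\mathbf P^{1/2}\succeq\mathbf 0$ satisfies $\mathbf I+\mathbf A\preceq K\mathbf I$, so
$$\mathbf P-\mathbf P(t+m)=\mathbf P^{1/2}\mathbf A(\mathbf I+\mathbf A)^{-1}\mathbf P^{1/2}\succeq\mathbf{PSP}/K.$$
Taking traces and using $\mathrm{tr}\,\mathbf P(t+m)\le\mathrm{tr}\,\mathbf P$, we get
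$$n(t+m)-n(t)\ge Y:=\frac{\delta\,\mathrm{tr}(\mathbf{PSP})}{K(\mathrm{tr}\,\mathbf P)^2}.$$
Because $1/(Jp)\le\mathrm{tr}(\mathbf P^2)/(\mathrm{tr}\,\mathbf P)^2\le1$, we have $0\le Y\le1$ and $E[Y\mid\mathcal F_t]\ge\beta:=\delta q\mu/(KJp)$. Thus $\exp(-Y)\le1-Y/2$, and
$$E[\exp(-n(t+m))]\le\exp(-\beta/2)\,E[\exp(-n(t))].$$
Iterating gives $E[\exp(-n(t))]\le C\exp(-2\kappa t)$ with $\kappa=\beta/(4m)$. On $B_t$ we have $n(t)<\kappa(t+1)$, so Markov's inequality gives $\Pr(B_t)\le C\exp(-\kappa t)$. The last claim follows from $\|\mathbf P(t)\|\le\delta$. ∎

### 3.4. Proof of Theorem 1

*Step 1: Prediction errors control estimation errors.* Fix $t\ge0$ and put
$$U=\sum_{r=t+1}^{t+m}E\|\mathbf u(r)\|^2,\qquad X=\max_{t\le r\le t+m}E\|\mathbf e(r)\|^2,\qquad D=\max_{t\le r\le t+m}E\|\mathbf e(r)-\mathbf e(t)\|^2.$$
For $r>t$, (2) and (3) give
$$\|\mathbf e(r)-\mathbf e(r-1)\|\le\|\mathbf P(t)\|\big(H\|\boldsymbol\epsilon(r)\|+H\|\mathbf u(r)\|+\eta\|\mathbf e(r-1)\|\big).$$
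Here $\|\mathbf P(t)\|\le\delta$, and $\boldsymbol\epsilon(r)$ is independent of $\mathbf P(t)$. Lemma 2 therefore yields $D\le C(U+\eta^2X+1/(t+1))$.

Next, $\mathbf h_j^T(r)\mathbf e_j(t)=u_j(r)-\mathbf h_j^T(r)[\mathbf e_j(r-1)-\mathbf e_j(t)]$. Squaring, summing over $j$ and $t<r\le t+m$, and using (4), we obtain $\mu E\|\mathbf e(t)\|^2\le2U+2mH^2D$. Since $X\le2E\|\mathbf e(t)\|^2+2D$, it follows that
$$X\le C_1\Big(U+\eta^2X+\frac1{t+1}\Big).\tag{11}$$

*Step 2: The sequence $v(t)$ is bounded.* Sum (9) over the same window, apply Lemma 2, and eliminate $U$ by (11):
$$v(t+m)-v(t)\le-\Big(\frac{\alpha}{C_1}-\alpha\eta^2-2m\eta\Big)X+\frac{C}{t+1}.$$
Choose $\eta_0\le1/(2\delta)$ so small that, for $\eta\le\eta_0$, the expression in parentheses is at least $\alpha/(2C_1)$ and $\theta\le\exp(\kappa/4)$. By (1), $X\ge E\|\mathbf e(t)\|^2\ge v(t)/(\delta^{-1}+H^2t)$. Hence
$$v(t+m)\le v(t)+\frac{C_2-v(t)/C_3}{t+1}\le\max\{v(t),\,C_2C_3+C_2\},$$
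because the fraction is nonpositive when $v(t)\ge C_2C_3$ and never exceeds $C_2$. The values $v(0),\ldots,v(m-1)$ are at most $C(1+V(0))$ by (8). By induction, $v(t)\le C(1+V(0))$ for all $t$.

*Step 3: Removing the weight.* Split (6) according to whether $B_t$ occurs. By the Cauchy–Schwarz inequality, Step 2, (8) and Lemma 2,
$$E\|\mathbf e(t)\|^2\le\frac{\delta\,v(t)}{\kappa(t+1)}+\delta\big(E[V(t)^2]\Pr(B_t)\big)^{1/2}\le\frac{C(1+V(0))}{t+1}+C\exp(-\kappa t/4)\,(V(0)+t).$$
The last term is also at most $C(1+V(0))/(t+1)$. Since $V(0)=\|\mathbf e(0)\|^2/\delta$, this proves (5). ∎

## 4. EXAMPLES

Besides Gaussian noise and bounded regressors, [1] assumes constant covariances $\mathbf R_j=E[\mathbf h_j(t)\mathbf h_j^T(t)]\succ\mathbf 0$. It also asks that $\{c_j(t)\mathbf h_j(t)\mathbf h_j^T(t)\}$ be "ergodic" and that noise and censoring be "irrelevant", without defining either word. This section shows that a uniform reading of ergodicity implies (4), and that the weak reading cannot support the stated rate.

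### 4.1. Models That Satisfy the Excitation Condition

Assume constant covariances $\mathbf R_j\succ\mathbf 0$.

*Independent regressors.* If the network's regressors are independent over time, then (4) holds with $m=1$ and $\mu=\min_j\lambda_{\min}(\mathbf R_j)$.

*Ergodicity uniform in the past.* Let $\mathbf Z_j(r)=c_j(r)\mathbf h_j(r)\mathbf h_j^T(r)$. Suppose that
$$\frac1m\sum_{r=t+1}^{t+m}\big(E[\mathbf Z_j(r)\mid\mathcal F_t]-E[\mathbf Z_j(r)]\big)\to\mathbf 0\quad\text{as }m\to\infty,$$
uniformly in $t$ and in the outcome. We have $E[\mathbf Z_j(r)]\succeq q\mathbf R_j$ by (7), and $\mathbf h_j(r)\mathbf h_j^T(r)\succeq\mathbf Z_j(r)$. So (4) holds for large $m$. The same conclusion holds if $\mathbf h_j(r)\mathbf h_j^T(r)$ itself is ergodic in this sense.

*The regressors simulated in [1].* For fixed model parameters, $\mathbf h_j(t)$ consists of $p$ consecutive values of a stable first-order autoregression with independent uniform inputs, so it is bounded. The vector $\mathbf h_j(t+p)$ is a function of earlier values plus an invertible triangular transform of $p$ fresh inputs. Its second moment given $\mathcal F_t$ thus dominates a fixed positive definite matrix, and (4) holds with $m=p$.

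### 4.2. Mean Ergodicity Is Not Enough

In [2], the two undefined words become "mean ergodic" and "uncorrelated". With only these hypotheses, the rate stated in [1] is false.

**Proposition 1.** *Let $p=1$. For any network, either strategy and all sufficiently small $\rho$, there is a model with Gaussian noise as in Assumption 1 and bounded regressors with $E[h_j(t)^2]=1$ such that:*

1. *all noises and censoring indicators are uncorrelated;*
2. *$t^{-1}\sum_{r\le t}c_j(r)h_j(r)^2\to2Q(\tau)$ almost surely and in mean square;*
3. *$E\|\mathbf e(t)\|^2\ge\frac12t^{-1/4}$ for all $t\ge1$.*

*Proof.* Take $\sigma_j=1$ and $e_j(0)=1$ for all $j$. Let $N\ge1$ be an integer random variable with $\Pr(N>t)=\frac12t^{-1/4}$ for $t\ge1$. Let $\xi_j(t)$ be fair signs, with $N$, the signs and the noises all independent. Set
$$h_j(t)=\xi_j(t)\,1\{t\ge N\}\big/\sqrt{\Pr(N\le t)}.$$
Then $|h_j(t)|\le\sqrt2$, $E[h_j(t)^2]=1$, and $h_j(t)^2\to1$ almost surely.

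Negating all signs and all noises preserves their joint law and changes no estimate or indicator. This proves item 1. On $\{N>t\}$ no estimate has moved by time $t$, which proves item 3.

For item 2, condition on $N$. Theorem 1 applies from time $N-1$ on, with $m=\mu=1$ and $H=\sqrt2$, so $E[u_j(t)^2\mid N]=O(1/t)$. Hence $\sum_t|u_j(t)|/t<\infty$ almost surely, and the time averages of $|u_j(t)|$ tend to zero by Kronecker's lemma. The conditional probability of keeping a datum is $Q(\tau+u_j(t))+Q(\tau-u_j(t))$, which is within $|u_j(t)|$ of $2Q(\tau)$. The strong law for bounded martingale differences now gives the almost sure limit. Bounded convergence gives the mean-square limit. ∎

This example also satisfies the extra assumption of [2], that the eigenvalues of $\mathbf\Phi_j(t)/t$ are eventually bounded away from zero, if the time from which this holds may be random.

Two stricter readings admit no model when $\tau>0$. First, that time cannot be deterministic: with positive probability all data up to time $t$ are censored, leaving $\mathbf\Phi_j(t)=\delta^{-1}\mathbf I$. Second, "irrelevant" cannot mean independent: the event $c_j(1)=0$ has positive probability, yet it is impossible when $|\epsilon_j(1)|>\tau\sigma_j+H\|\mathbf e_j(0)\|$. The theorem of [1] therefore needs a quantitative hypothesis such as (4), although we do not claim that (4) is the weakest possible one.
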